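# Group Testing with Random Pools: the Belief Propagation Threshold and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Group Testing one looks for the defective items of a population by asking whether chosen pools contain a defective. We study one-stage testing of $N$ items, each defective with probability $p=N^{-\beta}$, on random pools with a fixed number of tests per item. Mézard, Tarzia and Toninelli derived the detection threshold of Belief Propagation (BP) for $\beta<1/3$. At $\beta=2/3$ they observed numerically a transition which their argument could not locate. We prove that, for every $1/2<\beta<1$, BP passes from finding almost no defective to making no mistake when the number of tests crosses
$$\frac{Np}{(\log 2)^2}\Big(|\log p|-\log|\log p|-1+\log 2+o(1)\Big).$$
BP thus saves at least $(1-o(1))Np\log\log N/(\log 2)^2$ tests over the Definite Defectives algorithm. We then show that local algorithms and polynomials of degree up to $c\log N$ fail below the same threshold. For approximate detection the results hold for all $0<\beta<1$.

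## 1. Introduction

*Group Testing* (GT) is the task of finding the defective members of a population with as few tests as possible, when a test reports only whether a pool contains a defective. It goes back to Dorfman's work on blood screening [1]. Applications in biology, communications and computer science are reviewed in [2].

We work in the probabilistic setting. There are $N$ independent variables $x_i\in\{0,1\}$, each equal to one with probability $p=N^{-\beta}$, where $0<\beta<1$ is fixed. A one-stage algorithm consists of a *pool design*, which fixes all $M$ tests in advance, and an *inference procedure*. Our design is the regular-Poisson one, in which each variable enters $L$ random tests.

Mézard, Tarzia and Toninelli [3] compared two inference procedures on these pools and on doubly regular ones. The Easy Algorithm (EA) keeps only the variables whose value is forced by the tests. The other procedure is Belief Propagation (BP). Assuming independent errors, they found for $\beta<1/3$ a common threshold at $Np\log(Np)/(\log 2)^2$ tests. At $\beta=2/3$ their simulations showed a clear advantage for BP, and a transition whose position remained unknown.

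The leading orders have since been settled, in the model with a fixed number of defectives. EA, now called Definite Defectives, has threshold
$$\max\{\beta,1-\beta\}\,Np\log N/(\log 2)^2$$
on these pools, and its greedy refinement SCOMP has the same threshold [4, 5]. The optimum over all designs and procedures is
$$\max\{\beta\log 2,\,1-\beta\}\,Np\log N/(\log 2)^2,$$
and a spatially coupled design attains it efficiently [6]. So EA is optimal at leading order for $\beta\le 1/2$.

For $\beta>1/2$ the picture on uncoupled pools is incomplete. BP has been studied by simulation [7]. A modified version has been analysed on coupled pools in [8], whose authors expect no significant gain from BP without coupling. Low-degree lower bounds are known at leading order for a related hypothesis testing problem [9]. To our knowledge, neither the threshold of BP nor a gain over EA had been established on these pools.

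Here we prove that BP has a sharp transition at
$$\overline M=\frac{Np}{(\log 2)^2}\Big(|\log p|-\log|\log p|-1+\log 2\Big),\tag{1}$$
with a window of width $o(Np)$. The result concerns the unmodified equations of [3], started from the prior and with no post-processing. Above $\overline M$, BP makes no mistake after $\log\log N$ iterations if $\beta>1/2$. Below $\overline M$ it finds a vanishing fraction of the defectives. Local rules and estimators of degree up to $c\log N$ also fail there. The leading term of (1) is that of EA, so the gain lies in the second term. Coupled pools still need fewer tests.

The term $-1$ in (1) comes from the recursion $\mu\mapsto\lambda e^{\mu}$, which has a fixed point exactly when $\lambda\le1/e$. This mechanism was discovered for hidden cliques and communities by Deshpande and Montanari [10], Montanari [11], and Hajek, Wu and Xu [12]. Our low-degree bound starts from the cumulant method of Schramm and Wein [13]. Sohn and Wein [14] reached the constant $1/e$ for planted submatrices and subgraphs. In GT the additional difficulty is that the defectives are coupled globally, because together they must cover all positive tests.

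Sec. 2 defines the pools. Sec. 3 describes the graph left once the negative tests have been used. Sec. 4 treats EA and BP, Sec. 5 treats low-degree estimators, and Sec. 6 lists what remains open.

## 2. Pool design: factor graph and parameters

Each variable $i$ draws a *list* $\omega_i$ of $L$ independent uniform tests out of $M$. Each entry of the list is an edge of the factor graph, and parallel edges are kept, as in [4, 5]. We write $\mathcal N_i$ and $\mathcal N_a$ for the neighbours of variable $i$ and test $a$, counted with multiplicity. The outcome of test $a$ is $y_a=\max_{i\in\mathcal N_a}x_i$. Variables are called *ones* or *zeros* according to their value. Set
$$\alpha=\frac{NpL}{M},\quad b=1-e^{-\alpha},\quad r=\frac{p}{1-p}\,b^{1-L},\quad \gamma=\frac{\alpha(1-b)^2}{b^2},\quad \lambda=\gamma Lr.\tag{2}$$

As in [3], we assume throughout that $\alpha$ and $L/\log N$ stay in compact subsets of $(0,\infty)$. Positive constants $c,C$ may change from line to line and do not depend on $N$. We write whp for "with probability tending to one", and $(n)_t=n(n-1)\cdots(n-t+1)$.

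## 3. First inference step: sure zeros and survivors

A variable in a negative test is a *sure zero*. The other variables are *survivors*. Together with the positive tests they form the *survivor graph*.

Let $k$ be the number of ones, $n$ the number of surviving zeros and $m$ the number of positive tests. The *load* of a test is the number of its edges that come from ones. Put $\delta=(Np)^{-1/3}$.

**Lemma 1.** *The following hold with probability $1-N^{-\omega(1)}$.*

(a) *$k=Np(1+O(\delta))$, and no load exceeds $\log N$. For every $j$, the fraction of tests with load $j$ is $e^{-\alpha}\alpha^j/j!+O(\delta)$. In particular $m=bM(1+O(\delta))$.*

(b) *$n=(kb/r)(1+O(L\delta))+O(k\delta)$.*

(c) *Every test of the full graph has $(\alpha/p)(1+O(p^{1/3}))$ edges.*

(d) *If $r\ge c/L$, every test has at most $L^2$ edges in the survivor graph. If $r\le e^{-\sqrt{\log N}}$, every positive test has $(\alpha/r)(1+O(r^{1/3}+L\delta))$ such edges.*

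*Proof.* The number $k$ and the degrees of the tests are binomial, and so are the loads given $k$. Moving one edge changes the number of tests with a given load by at most two. Chernoff's and McDiarmid's inequalities give (a) and (c).

Given the lists of the ones, $n$ is binomial with parameters $N-k$ and $(m/M)^L$. The edges of the surviving zeros are independent and uniform on the positive tests. Chernoff's inequality gives (b) and (d). ∎

Locally the survivor graph looks like the following random tree.

- The root has $L$ tests below it, and every other variable has $L-1$.
- Each test has a Poisson($\alpha/r$) number of children that are zeros.
- Independently, it has a Poisson($\alpha$) number of children that are ones. This number is conditioned to be positive if the parent variable is a zero.

Depth is counted in generations of variables.

To compare the graph with the tree, condition on the set of ones, the set of survivors and all the loads, with (a) and (b) satisfied. The edges of the ones are then assigned uniformly subject to the loads. The edges of the surviving zeros are independent and uniform on the positive tests.

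We explore breadth first with two operations. *Following* an edge reveals its test, and *opening* a test reveals all its edges. Put $\Sigma=(Np)^{1/10}$. An exploration stops at its first *accident*, which is any of these events:

- it follows an edge into a test already seen;
- it opens a test and finds a new edge of a variable already seen, or two edges of the same variable;
- it has revealed more than $\Sigma$ edges.

**Lemma 2.** *Suppose $(L+L/r)^{s}=N^{o(1)}$, with $s\geq 1$. Condition also on earlier explorations that revealed $O(\Sigma)$ edges in total. Start from an unseen survivor, or from an unopened test in which only the incoming edge is known. With probability $1-N^{-c}$, the exploration to depth $s$ has no accident and agrees, under a suitable coupling, with the corresponding part of the tree.*

*Proof.* An edge of a one reaches a test chosen proportionally to its remaining load. An edge of a zero reaches a uniform unopened positive test. By (a), the number of other ones in that test is therefore approximately Poisson($\alpha$) in the first case, and zero-truncated Poisson($\alpha$) in the second.

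The number of other edges from zeros is binomial, with $nL-O(\Sigma)$ trials and success probability $1/(m-O(\Sigma))$. By (b) it is approximately Poisson($\alpha/r$). The total variation errors are at most $N^{o(1)}(\delta+\Sigma/k)$.

The variables already seen have $O(\Sigma L)$ edges. So an accident of the first two kinds has probability $N^{o(1)}\Sigma/k$ at each step. Summing over at most $\Sigma$ steps gives $N^{-c}$.

Finally, the expected size of the tree is $N^{o(1)}$, so it exceeds $\Sigma$ with probability at most $N^{-c}$. ∎

Under the hypothesis of the lemma, the event that some test has more than $\Sigma$ surviving edges has probability $N^{-\omega(1)}$. We may thus assume that each exploration reveals at most $2\Sigma$ edges.

## 4. One-stage algorithms

The BP equations of [3], written for the odds $o=h/(1-h)$ of the cavity fields $h$, are
$$o^{s+1}_{i\to a}=\frac{p}{1-p}\prod_{a'\in\mathcal N_i\setminus a}\frac{y_{a'}}{1-\prod_{j\in\mathcal N_{a'}\setminus i}(1-h^s_{j\to a'})},\qquad h^0_{i\to a}=p.\tag{3}$$
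Each exclusion removes one edge, a negative test contributes the factor $0$, and infinite odds mean $h=1$. The *full odds* of $i$ are given by the same product over all of $\mathcal N_i$. After $T$ iterations, BP declares $i$ defective if its full odds exceed one.

The outcome depends on the single parameter $\lambda$ of (2).

**Theorem 1.** *Let $0<\beta<1$ and $\log\log N\le T\le(\log N)^{1/3}$.*

(i) *If $\limsup\lambda<1/e$, then whp BP finds only $o(Np)$ of the ones. Suppose also that $(L/r)^T=N^{o(1)}$. Then every rule that decides each survivor from its depth-$T$ neighbourhood in the survivor graph makes at least $(1-o(1))Np$ mistakes on average.*

(ii) *If $\liminf\lambda>1/e$, then whp BP makes at most $N^{1-\beta-c}$ mistakes. Suppose also that $Np\,b^L\le N^{-\epsilon}$ for some $\epsilon>0$, which is automatic when $\beta>1/2$. Then whp BP makes no mistake, at time $T$ and at all later times.*

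The last condition is automatic for $\beta>1/2$ because $\lambda>1/e$ implies $r\ge c/L$, and hence $Np\,b^L\le CLN^{1-2\beta}$.

### 4.1 Optimal pools

**Corollary.** *Fix $\epsilon>0$. If $M\le\overline M-\epsilon Np$, then part (i) applies for every choice of $L$. If $M\ge\overline M+\epsilon Np$ and $L$ is the integer nearest to $M\log2/(Np)$, then part (ii) applies.*

*Proof.* Put $w=M(\log 2)^2/(Np)$. By (2),
$$\lambda=\frac{\alpha\gamma b}{(1-p)(\log 2)^2}\;p\,w\,\exp\Big(w\,\frac{\alpha|\log b|}{(\log 2)^2}\Big).\tag{4}$$
The function $\alpha|\log b|=\log(1-b)\log b$ has a unique maximum, equal to $(\log 2)^2$, at $\alpha=\log 2$. The stated choice of $L$ gives $\alpha=\log 2+O(1/L)$, so that $\lambda=(1+o(1))\,pwe^w/2$. At $M=\overline M\pm\epsilon Np$ this tends to $e^{-1\pm\epsilon(\log2)^2}$.

For general $L$, note that (4) increases with $w$ at fixed $\alpha$. Pass to a subsequence along which $\alpha$ converges. If the limit is not $\log 2$, then $\lambda\to0$ for $M\le\overline M$. Otherwise $\lambda\le(1+o(1))\,pwe^w/2$. ∎

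### 4.2 Easy algorithm

EA finds a one only if some test of it contains no surviving zero. Given Lemma 1(a,b), the expected number of ones found is therefore at most
$$kL(1-1/m)^{nL}\le kL\,e^{-(1+o(1))\alpha/r}\qquad(r\le1).$$
This is $o(Np)$ whenever $\lambda=o(\log N/\log\log N)$. By (4), EA finds almost nothing, for any $L$, as long as
$$M\le\overline M+(1-\epsilon)\,\frac{Np\log\log N}{(\log 2)^2}.$$
Together with the Corollary, this proves the saving stated in the abstract.

### 4.3 Belief Propagation on the tree

From time one on, sure zeros send $h=0$ to the positive tests. So (3) runs on the survivor graph.

One iteration multiplies the supremum distance between two sets of log-odds by at most $L$. Indeed, for $g=1-\prod_j(1-h_j)$ we have
$$0\le\sum_j\frac{\partial g}{\partial\log o_j}=\Big(\sum_jh_j\Big)\prod_j(1-h_j)\le g.$$
Infinite odds cause no difficulty, since their positions do not depend on the finite positive starting values.

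Let $\tilde o^s$ be the messages on the survivor graph started from the constant $\tilde o^0=r$. By Lemma 1(c), $o^1=r(1+O(Lp^{1/3}))$ on that graph. Hence, uniformly over edges,
$$o^{s+1}=(1+o(1))\,\tilde o^{s}\qquad\text{for }s\le(\log N)^{1/3},\tag{5}$$
and the same holds for the full odds. It suffices to study $\tilde o$ on the tree.

Let $\mathbb P_x$ be the law of the depth-$s$ tree below a non-root variable of value $x$, with the values of the variables erased. Let $h=h_s$ be the message it sends upwards. We claim that
$$d\mathbb P_0/d\mathbb P_1=r(1-h)/h.\tag{6}$$

This holds for $s=0$. Assume it for $s$, and consider a test whose parent is a one. The subtrees of its children form a Poisson process of intensity $\alpha(\mathbb P_1+\mathbb P_0/r)=\alpha\mathbb P_1/h$. Given these subtrees, the children are ones independently, with probabilities $h_j$. If the parent is a zero, we condition on at least one child being a one. This multiplies the law of the subtrees by
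$$U=\frac1b\Big(1-\prod_j(1-h_j)\Big)\in[0,1/b].$$
Equation (3) reads $\tilde o^{s+1}=r/\prod_{a=1}^{L-1}U_a$, which proves (6) at depth $s+1$. In the same way, the full odds $O$ of the root satisfy
$$O=\frac{r}{b\prod_{a=1}^LU_a},\qquad \frac{d\mathbb P_0}{d\mathbb P_1}=\frac{r}{bO}.\tag{7}$$

Define
$$A_s=\mathbb E_1h_s,\qquad B_s=\mathbb E_1h_s^2,\qquad \mu_s=\gamma LA_s,$$
so that $\mu_0=\lambda/(1+r)$.

**Lemma 3.** (a) *If $\limsup\lambda<1/e$, then $\mu_s\le1$ for all $s$, once $N$ is large.*

(b) *If $\liminf\lambda>1/e$, then for all $s\ge\frac12\log\log N$ both $\mathbb E_1(\tilde o^s)^{-1/2}$ and $\mathbb E_1O^{-1/2}$ are at most $N^{-c}$.*

*Proof.* Consider a test below a one, and put $\Pi=\prod_j(1-h_j)$. The Laplace functional of the Poisson process gives
$$\mathbb E\Pi=e^{-\alpha},\qquad \mathbb E\Pi^2=e^{-\alpha(2-A_s)},\qquad \mathbb E\Pi^3=e^{-\alpha(3-3A_s+B_s)}.$$
Therefore
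$$\mathbb EU=1,\qquad \operatorname{Var}U=\frac{\gamma}{\alpha}\big(e^{\alpha A_s}-1\big),\qquad \mathbb E(U-1)^3=O(A_s^2+B_s).\tag{8}$$

*Weak fields.* Suppose that $\lambda$ and $\mu_s$ are bounded and that $B_s=O(L^{-2})$. The last condition holds at $s=0$.

The Poisson sum $\sum_jh_j$ has nonnegative terms, mean $\alpha$ and variance $\alpha A_s$. So it falls below $\alpha-z$ with probability at most $\exp(-z^2/(2\alpha A_s))$. Since $bU\ge1-e^{-\sum_jh_j}$, the event $\mathcal E=\{U\ge1-L^{-1/4}\}$ fails with probability at most $e^{-c\sqrt L}$.

For $U>0$ we have
$$2-U+(U-1)^2-(U-1)^3\le U^{-1}=2-U+(U-1)^2/U.$$
On $\mathcal E$ we also have $U^{-2}\le3-2U+C(U-1)^2$. With (8), these give
$$\mathbb E[U^{-1};\mathcal E]=1+\gamma A_s+o(1/L),\qquad \mathbb E[U^{-2};\mathcal E]\le1+C/L.$$
Now use $\tilde o-\tilde o^2\le h\le\min(1,\tilde o)$, the independence of the $L-1$ tests, and $r=O(1/L)$. We obtain
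$$\mu_{s+1}=\lambda e^{\mu_s}+o(1),\qquad B_{s+1}=O(L^{-2}).\tag{9}$$
The constant in the bound on $B_{s+1}$ depends only on the bounds on $\lambda$ and $\mu_s$. So (9) can be iterated, uniformly in $s$, while $\mu_s$ stays bounded. Part (a) follows by induction, because $\lambda e+o(1)\le1$.

*Strong fields.* Suppose $\liminf\lambda>1/e$ and fix a large constant $C_0$. If $\mu_0<C_0$, then $\lambda$ is bounded and $\mu_0\ge c$. By (9) and $e^\mu\ge e\mu$, the sequence $\mu_s$ then grows geometrically until it exceeds $C_0$. This takes a bounded number of steps.

Since $U$ is bounded, (8) gives, with no restriction on $A_s$,
$$1-\mathbb E\sqrt U=\tfrac12\mathbb E(\sqrt U-1)^2\ge c\operatorname{Var}U\ge cA_s.$$
Hence
$$\mathbb E_1(\tilde o^{s+1})^{-1/2}\le r^{-1/2}e^{-c\mu_s},\tag{10}$$
and the same bound holds for $O$. By Markov's inequality, $\tilde o^{s+1}\ge re^{2c\mu_s}/4$ with probability at least $1/2$. As $r\ge c/L$, this yields $\mu_{s+1}\ge c\min(L,e^{c\mu_s})$.

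If $C_0$ is large enough, it follows that $\mu_{s+1}\ge\min(cL,\mu_s^2)$ whenever $\mu_s\ge C_0$. So $\mu_s\ge cL$ from time $O(\log\log L)$ onwards, and (10) proves (b). ∎

### 4.4 The non-detection phase

We prove Theorem 1(i).

Suppose first that $(L/r)^T=N^{o(1)}$, so that Lemma 2 applies. By Lemma 3(a), $A_s=O(1/L)$ uniformly in $s$. Under $\mathbb P_1$, the cavity odds therefore tend to zero in probability, and $U\to1$ by (8). Thus $O\to0$ in probability. By (5), Lemma 2 and Markov's inequality, BP finds $o(Np)$ ones whp.

Now let $\phi\in\{0,1\}$ be any local rule. We have $n=(1+o(1))kb/r$ and $(k+n)N^{-c}=o(k)$. By Lemma 2 and (7), the expected number of mistakes is at least
$$k\,\mathbb P_1(\phi=0)+n\,\mathbb P_0(\phi=1)-o(k)\ge(1-o(1))\,k\,\mathbb E_1\min(1,1/O)-o(k)=(1-o(1))k.$$

The condition $(L/r)^T=N^{o(1)}$ holds whenever $r>e^{-\sqrt{\log N}}$. It remains to treat BP for $r\le e^{-\sqrt{\log N}}$.

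Put $\epsilon_0=r^{1/3}+L\delta$. By Lemma 1(d), one iteration maps the constant message $r$ to $r(1+O(L\epsilon_0))$. The Lipschitz bound of Sec. 4.3 then gives
$$|\log\tilde o^s-\log r|=O(L^{s+1}\epsilon_0)=o(1)\qquad\text{for }s\le T.$$
The full odds of every survivor are thus $(1+o(1))r/b<1$, and BP declares no variable defective. ∎

### 4.5 The detection phase

We prove Theorem 1(ii). Here $r\ge c/L$, so Lemma 2 applies.

By (5), (7) and Lemma 1(b), the expected number of mistakes is at most
$$k\,\mathbb P_1(O\le2)+n\,\mathbb P_0(O\ge\tfrac12)+kN^{-c}\le Ck\,\mathbb E_1O^{-1/2}+CkN^{-c}.$$
Lemma 3(b) and Markov's inequality give the first assertion.

For exact detection we cannot ignore loops, because some variables have them in their neighbourhood. Call a message *confident* if $h\ge1-1/L$. Call a test *private* if its load is one. Two deterministic facts follow from (3).

**(F1)** Consider a surviving zero and one of its edges. Suppose that at time $s$ each of its other tests receives a confident message from a one. Then at time $s+1$ it sends $h\le3p$ along that edge, because $(1-1/L)^{1-L}\le e$. If all its tests receive such a message, its full odds are below one.

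**(F2)** Suppose that a one has three private tests in which all other members send $h\le3p$ at time $s$. Then all its messages are confident at time $s+1$, and its full odds exceed one. Indeed, each outgoing message uses at least two of these tests, and every other factor in (3) is at least one. By Lemma 1(d), its odds are at least $p(3pL^2)^{-2}\ge L$.

Fix a one $i$, a large constant $\ell$, and $s\in\{s_0,s_0+1\}$ with $s_0=\lceil\frac12\log\log N\rceil$. Follow the $L$ edges of $i$. By Lemma 1(a), each reaches a private test with conditional probability $1-b+O(\delta)$. So $i$ has fewer than $\ell$ private tests with probability $O(L^\ell b^L)$. Since $Np\,b^L\le N^{-\epsilon}$, whp this happens for none of the ones.

Choose $\ell$ private tests of $i$. Explore the branches behind them in turn, down to depth $s+2$ from $i$. Skip a test if an earlier exploration has followed an edge into it.

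Say that an explored branch *fails* if it has an accident, or if some one at depth two sends $\tilde o^s\le L^2$ towards $i$. In the tree, the expected number of ones at depth two in a branch is $O(L^2)$. By Lemmas 2 and 3(b), a branch fails with conditional probability at most $N^{-c}$, whatever happened earlier. The constant $c$ does not depend on $\ell$.

An exploration stops at its first accident, so each failure causes at most one test to be skipped. If fewer than three branches succeed, there are therefore at least $(\ell-2)/2$ failures. This has probability at most
$$2^\ell N^{-c(\ell-2)/2}\le N^{-2}$$
for $\ell$ large.

In a successful branch, the ones at depth two send confident messages towards $i$ at time $s+1$, by (5). By (F1) and (F2), all messages of $i$ are confident at time $s+3$. A union bound shows that whp all messages of all ones are confident at both times $s_0+3$ and $s_0+4$.

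Every one has at least three private tests. So (F1) and (F2) carry this property from any time $s$ to time $s+2$, and it holds forever. The same two facts show that all decisions are correct from time $s_0+5$ on. Since $s_0+5\le\log\log N$ for large $N$, the proof is complete. ∎

## 5. Low-degree algorithms

Local rules see only a small ball around each variable. We now consider estimators that may combine information from the whole graph.

An *estimator of degree $D$* assigns a real number $f_i$ to each survivor $i$. This number is a sum of terms, each depending on $\omega_i$ and on the lists of at most $D$ other survivors. The terms may depend arbitrarily on the outcomes, on the set of survivors and on $k$.

This class contains all polynomials of degree $D$ in the adjacency matrix of the survivor graph. Degree $O(\log N)$ is the usual proxy for polynomial time [14, 15].

**Theorem 2.** *Let $0<\beta<1$. Every estimator of degree $D$ satisfies*
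$$\mathbb E\sum_{i\ \mathrm{survivor}}(f_i-x_i)^2\ge(1-o(1))Np$$
*in each of the following cases:*

(i) *$\limsup\lambda<1/e$ and $D\le c\log N$, for a suitable constant $c>0$;*

(ii) *$D\le K\log N$ and $\lambda\le\lambda_K$, where $K$ is arbitrary and $\lambda_K>0$ is a suitable constant.*

The estimator $f=0$ has error $Np$, so no such estimator does asymptotically better. By (4), case (i) applies when $M\le\overline M-\epsilon Np$. Case (ii) applies when $M\le\overline M-C_KNp$, for a suitable constant $C_K$.

### 5.1 Reduction to connected correlations

Condition on the outcomes, the set of survivors and $k$, with $k,m,n$ as in Lemma 1. The ones form a uniform $k$-subset of the survivors. Their $kL$ edges form a uniform surjection onto the $m$ positive tests. The lists of the zeros are independent and uniform in $\Omega=[m]^L$. All densities and inner products below refer to the uniform measure.

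For a family $B$ of $j$ lists, let $W(B)$ be $(k)_j/k^j$ times the joint density of the lists of $j$ given ones. For lists $\omega_0,\dots,\omega_t$, put
$$\Xi(z)=\sum_{B\subseteq\{0,\dots,t\}}W(B)\prod_{i\in B}z_i.$$
The *connected correlation* $\mathcal C(\omega_0,\dots,\omega_t)$ is the coefficient of $z_0\cdots z_t$ in $\log\Xi$. It satisfies
$$W(\{0\}\cup J)=\sum_{I\subseteq J}\mathcal C(\{0\}\cup I)\,W(J\setminus I).\tag{11}$$

Fix a survivor, labelled $0$. In this section $\mathbb E_x$ denotes expectation given $x_0=x$.

**Lemma 4.** *Every $f=f_0$ of degree $D$ satisfies $(\mathbb E_1f)^2\le\mathcal A\;\mathbb E_0f^2$, where*
$$\mathcal A=\sum_{t=0}^D\frac{\xi^t}{t!}\,\big\|\mathcal C(\omega_0,\dots,\omega_t)\big\|_2^2,\qquad \xi=\frac{k^2}{n-D}.$$

*Proof.* Averaging $f$ over permutations of the other survivors preserves $\mathbb E_1f$ and does not increase $\mathbb E_0f^2$. So assume that $f$ is symmetric. By the Hoeffding decomposition and polarization, it is then a linear combination of the coefficients of $z^0,\dots,z^D$ in expressions
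$$F=\phi(\omega_0)\prod_{j\ne0}\big(1+z\,g(\omega_j)\big),$$
where $g$ has mean zero on $\Omega$.

Let $\bar{\mathcal C}$ be the projection of $\mathcal C$ onto the functions that have mean zero in each of $\omega_1,\dots,\omega_t$. When $x_0=0$, define
$$\Psi=\sum_{t=0}^D\frac{k^t}{(n-1)_t}\sum_{|J|=t}\bar{\mathcal C}(\omega_0,\omega_J),$$
where $J$ runs over subsets of the other $n-1$ surviving zeros. Their lists are independent and uniform. Orthogonality therefore gives $\mathbb E_0\Psi^2\le\mathcal A$, and also
$$\mathbb E_0[\Psi F]=\Big(\sum_{t\ge0}\frac{(kz)^t}{t!}\langle W,g^{\otimes t}\rangle\Big)\Big(\sum_{t=0}^D\frac{(kz)^t}{t!}\langle\mathcal C,\phi\otimes g^{\otimes t}\rangle\Big).$$
On the other hand,
$$\mathbb E_1F=\sum_{t\ge0}\frac{(kz)^t}{t!}\langle W,\phi\otimes g^{\otimes t}\rangle.$$
By (11) the two expressions agree up to order $z^D$. Thus $\mathbb E_1f=\mathbb E_0[\Psi f]$, and the Cauchy–Schwarz inequality concludes the proof. ∎

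Put $\rho=k/(k+n)$, which is $O(1/L)$ under the hypotheses of Theorem 2. Lemma 4 gives
$$\mathbb E(f-x_0)^2\ge\rho-2\rho\,\mathbb E_1f+(1-\rho)\mathbb E_0f^2\ge\rho-\frac{\rho^2\mathcal A}{1-\rho}.$$
Summing over the survivors, we see that Theorem 2 follows once we prove $\mathcal A=O(1)$.

### 5.2 The covering constraint

For a family $B$ of lists, let $v=L|B|$ be its number of edges and $u$ the number of tests they occupy. Put $X(B)=(v,u)$ and $\operatorname{col}(B)=v-u$.

Define $\hat\alpha$ and $\hat b=1-e^{-\hat\alpha}$ by $\hat\alpha/\hat b=kL/m$. By Lemma 1, $\hat b=b+O(\delta)$. The next lemma separates $W$ into a local repulsion and a smooth global factor.

**Lemma 5.** *There is a function $G$, analytic for $X\in\mathbb C^2$ with $|X|\le cm$, such that $G(0)=0$ and $|G(X)|\le C(1+|X|^2/m)$, and*
$$W(B)=\hat b^{\operatorname{col}(B)}e^{G(X(B))}+O(e^{-cm})\qquad\text{for }|B|=O(\log N).$$

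*Proof.* The remaining $kL-v$ edges must cover the $m-u$ unoccupied tests. This has probability
$$(kL-v)!\,m^{v-kL}\,[z^{kL-v}]\,(e^z-1)^{m-u}e^{uz}.$$
Divide by the same quantity at $v=u=0$, and apply Cauchy's formula on the circle $z=\hat\alpha e^{i\vartheta}$. We get
$$W(B)=\hat b^{\,v-u}\,\frac{(k)_{v/L}}{k^{v/L}}\,\frac{(kL)^v}{(kL)_v}\;\frac{\int_{-\pi}^{\pi}e^{mS+\psi}\,d\vartheta}{\int_{-\pi}^{\pi}e^{mS}\,d\vartheta},$$
where
$$e^{S}=\frac{e^z-1}{e^{\hat\alpha}-1}\,e^{-i\vartheta\hat\alpha/\hat b},\qquad \psi=iv\vartheta-u\log\frac{1-e^{-z}}{\hat b}.$$
The two factorial ratios extend analytically through the Gamma function. By Stirling's formula, their logarithms are $O(1+|v|^2/m)$.

The function $e^S$ is the characteristic function of a centred zero-truncated Poisson variable. Its variance $\sigma^2$ is of order one, and $|e^S|\le e^{-c\vartheta^2}$ on $[-\pi,\pi]$. Moreover $|e^{mS+\psi}|\le|e^S|^{m-u}$. So restricting both integrals to $|\vartheta|\le\vartheta_0$ changes $W$ by $O(e^{-cm})$.

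The restricted integral is analytic in $X$. Put $\Phi=mS+\psi$. Choose $\vartheta_0$ small and then $c$ small. For $|X|\le cm$ and complex $|\vartheta|\le3\vartheta_0$, we then have $\Phi''=-m\sigma^2(1+\varepsilon)$ with $|\varepsilon|\le1/10$.

Since $\Phi(0)=0$ and $\Phi'(0)=O(|X|)$, there is a unique critical point $\vartheta_*$ in this disc. It satisfies $\vartheta_*=O(|X|/m)$ and $\Phi(\vartheta_*)=O(|X|^2/m)$. Shift the path to the horizontal line through $\vartheta_*$. The vertical sides contribute $e^{\Phi(\vartheta_*)}O(e^{-cm})$. Comparison with a Gaussian integral shows that the restricted integral equals
$$e^{\Phi(\vartheta_*)}\sqrt{2\pi/(m\sigma^2)}\,(1+\varepsilon'),\qquad|\varepsilon'|\le1/4.$$
It therefore has no zeros. Its logarithm, normalized to vanish at $X=0$, is $O(1+|X|^2/m)$. ∎

### 5.3 Loops and disconnected terms

Fix $K$ and let $1\le t\le K\log N$. Constants in this subsection may depend on $K$.

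Given $\omega_0,\dots,\omega_t$, let $d_a$ be the number of their edges in test $a$, and put $Q=\prod_ad_a^{d_a}$. Let $q$ be the number of connected components of the factor graph formed by these lists. Write $\Xi^0$ and $\mathcal C^0$ for the quantities defined from the local weights $\hat b^{\operatorname{col}(B)}$. If $q>1$, then $\Xi^0$ factorizes, so $\mathcal C^0=0$.

**Lemma 6.** *We have $|\mathcal C^0|\le C^tQ$ and $|\mathcal C-\mathcal C^0|\le C^tQ\,m^{-1/8-3(q-1)/4}$.*

*Proof. Local weights.* We use the theorem of Kotecký and Preiss [16]. Consider finitely many polymers with complex weights $w(\pi)$ and a symmetric, reflexive incompatibility relation. Suppose there are numbers $a(\pi)\ge0$ such that
$$\sum_{\pi'\text{ incompatible with }\pi}|w(\pi')|e^{a(\pi')}\le a(\pi)\qquad\text{for all }\pi.$$
Then the partition function $Z$ of compatible families is nonzero, and $|\log Z|\le\sum_\pi|w(\pi)|e^{a(\pi)}$.

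Order the edges, and mark each independently with probability $1-\hat b$. Then $\hat b^{\operatorname{col}(B)}$ is the probability that no marked edge of $B$ shares its test with an earlier edge of $B$. So $\Xi^0$ is a polymer partition function. A polymer is a variable $i$ with an admissible marking of its edges, and its weight is $z_i$ times the probability of that marking. Incompatible polymers belong to variables that coincide or share a test. We write $j\sim i$ for this relation between variables.

Let $\Delta_i=\#\{j:j\sim i\}$. For a small constant $\eta$, set
$$a_i=\sum_{j\sim i}\frac{\eta}{\Delta_j},\qquad \rho_i=\frac{\eta}{\Delta_i}\,e^{-a_i}.$$
The criterion holds on the polydisc $|z_i|\le\rho_i$, and gives $|\log\Xi^0|\le\eta(t+1)$ there.

We have $\sum_ia_i=\eta(t+1)$. Also, $\Delta_i$ is at most the product of $d_a$ over the edges of $i$. Hence $\prod_i\rho_i^{-1}\le C^tQ$, and Cauchy's estimate proves the first bound.

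*The global factor.* The error $O(e^{-cm})$ of Lemma 5 changes $\mathcal C$ by at most $e^{-cm/2}$, which we may ignore. Let $G=\sum_{j\ge1}G_j$ be the expansion into homogeneous polynomials. Cauchy's estimates at radii $\sqrt m$ and $cm$ give
$$|G_1(X)|\le C|X|/\sqrt m,\qquad |G_j(X)|\le Cm\,\big(|X|/(cm)\big)^j.$$

Define $\Xi_\zeta$ and $\mathcal C_\zeta$ from the weights
$$\hat b^{\operatorname{col}(B)}\exp\Big(\sum_{j\ge1}\zeta^{j-1}G_j(X(B))\Big).$$
The value $\zeta=1$ gives $\mathcal C$. Since $|X(B)|=O(\log^2N)$, the exponent has modulus at most $m^{-1/5}$ for $|\zeta|\le m^{3/4}$.

Choose $\eta$ so that $e^{2\eta(t+1)}\le m^{1/20}$. On the polydisc,
$$|\Xi_\zeta/\Xi^0-1|\le2m^{-1/5}e^{2\eta(t+1)}\le2m^{-3/20}.$$
Taking logarithms and applying Cauchy's estimate, we find
$$|\mathcal C_\zeta-\mathcal C^0|\le m^{-1/8}C^tQ\qquad\text{for }|\zeta|\le m^{3/4}.\tag{12}$$
This settles the case $q=1$.

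*Several components.* For $q>1$ we show that $\mathcal C_\zeta$ vanishes to order at least $q-1$ at $\zeta=0$. A similar counting underlies the cumulant bounds of [17].

The vector $X(B)$ is a sum of contributions from the $q$ components, and each monomial of $G_j$ involves at most $j$ of them. So the exponent can be written as
$$\sum_E\zeta^{|E|-1}H_E(B,\zeta).$$
Here $E$ runs over nonempty sets of components, and $H_E$ is analytic near $\zeta=0$ and depends only on the part of $B$ in $E$.

For $|E|\ge2$, replace $\zeta^{|E|-1}$ by an independent variable $\zeta_E$. If the sets $E$ with $\zeta_E\ne0$ do not connect all components, the weights factorize and the connected correlation vanishes. So every monomial in its Taylor expansion in the $\zeta_E$ involves a connecting family. Such a family satisfies $\sum_E(|E|-1)\ge q-1$, which proves the claim. The Schwarz lemma applied to (12) now gives the second bound. ∎

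Let $\mathcal T$ be the event that the $t+1$ lists form a tree. Equivalently, $q=1$ and the total number of collisions $\chi=\operatorname{col}(\{0,\dots,t\})$ equals $t$.

**Lemma 7.** *We have $\|\mathcal C-\mathcal C^0\mathbf 1_{\mathcal T}\|_2^2\le m^{-1/5}\,C^t\,(tL^2/m)^t$.*

*Proof.* Let $\tau=(t+1)L$. A given partition of the $\tau$ edges into tests, with $j$ collisions, has probability at most $m^{-j}$. For $j\le2t$ and any $\theta>0$, summing over the blocks of size at least two gives
$$\mathbb E[Q^2;\chi=j]\le(\theta m)^{-j}\exp\Big(\sum_{d=2}^{2t+1}\binom\tau dd^{2d}\theta^{d-1}\Big).$$
Take $\theta=\epsilon/(tL^2)$, with a constant $\epsilon$ such that $2e\epsilon(2t+1)/L\le1/2$. The $d$-th term is at most $2etLd\,(2e\epsilon d/L)^{d-1}$, so the sum is $O(t)$. Thus
$$\mathbb E[Q^2;\chi=j]\le C^t(tL^2/m)^j\qquad(j\le2t).\tag{13}$$

For $j>2t$, use $Q^2\le\tau^{4j}$ and $\mathbb P(\chi=j)\le(\tau^2/m)^j$. These give
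$$\mathbb E[Q^2;\chi>2t]\le m^{-t-1}.\tag{14}$$

If $\chi\le t$, then $q-1\ge t-\chi$ and $\mathcal C^0=\mathcal C^0\mathbf 1_{\mathcal T}$. By Lemma 6 and (13), these configurations contribute at most
$$m^{-1/4}C^t\sum_{j\le t}(tL^2/m)^j\,m^{-3(t-j)/2}\le m^{-1/4}C^t(tL^2/m)^t.$$
If $\chi>t$, use $|\mathcal C|\le C^tQ$. By (13) and (14), these configurations contribute at most $C^t(tL^2/m)^{t+1}$. ∎

### 5.4 The sum over trees

By Lemma 1 and (2),
$$\xi L^2(1-\hat b)^2/m=(1+o(1))\lambda.\tag{15}$$
The term $t=0$ of $\mathcal A$ is at most $1+o(1)$, by Lemma 5. So Lemma 7 gives
$$\mathcal A\le 2\mathcal S+2m^{-1/5}\sum_{t=1}^D(C\lambda)^t+o(1),\qquad \mathcal S=\sum_{t=0}^D\frac{\xi^t}{t!}\,\|\mathcal C^0\mathbf 1_{\mathcal T}\|_2^2.$$
The middle term is $o(1)$ in case (i) if $c$ is small, and in case (ii) if $C\lambda_K\le1$. It remains to bound $\mathcal S$.

On a tree, $\mathcal C^0$ is a product over tests. Indeed, if two parts of the tree meet only in the variable $i$, then $\partial_{z_i}\log\Xi^0$ at $z_i=0$ is the product of the corresponding functions for the two parts. A test with $d$ edges contributes
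$$\kappa_d=\frac{d^d}{dz^d}\log\Big(1+\frac{e^{\hat bz}-1}{\hat b}\Big)\Big|_{z=0}.$$
We have $\kappa_1=1$ and $\kappa_2=\hat b-1$. Cauchy's estimate on $|z|=1/2$ gives $|\kappa_d|\le2^{d+1}d!$.

Root the tree at variable $0$. Each variable has at most $L$ edges that can lead to children. Each child chooses which of its $L$ edges to attach, and the attachment has probability at most $1/m$. The exponential formula gives $\mathcal S\le F_D$, where $F_0=1$ and
$$F_{j+1}=\Big(1+\sum_{d=1}^D\frac{\kappa_{d+1}^2}{d!}\Big(\frac{\xi LF_j}{m}\Big)^d\Big)^L.$$

Suppose $F_j\le e$. By (15), the term $d=1$ equals $(1+o(1))\lambda F_j/L$. The remaining terms sum to at most
$$\sum_{d=2}^D(Cd\lambda/L)^d=O(L^{-2}),$$
provided that $CD\lambda\le L/2$. This holds in both cases of Theorem 2, once $c$ and $\lambda_K$ are small enough. We also take $\lambda_K<1/e$. Then
$$F_{j+1}\le\exp\big(\lambda F_j+o(1)\big)\le e.$$
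By induction $\mathcal S\le e$. Hence $\mathcal A=O(1)$, and Theorem 2 is proved. ∎

The last recursion is (9) with $\mu=\lambda F$. This is why BP and low-degree estimators meet the same constant $1/e$.

## 6. Perspectives

The advantage of BP over EA has relative size about $\log\log N/\log N$. Such a slow decay is consistent with the simulations of [3], in which the gap did not appear to shrink with $N$.

The negative results concern specified classes of procedures and do not exclude every polynomial-time algorithm. We have proved the failure of BP only up to $(\log N)^{1/3}$ iterations. Much later the loops matter and our argument does not apply. Likewise, Theorem 2 reaches the exact constant only for degree $c\log N$, and the factorial growth of $\kappa_d$ prevents our method from going beyond logarithmic degree at that point. We expect the same threshold to hold for degree $N^c$.

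We have also not treated pools in which the test sizes are fixed. Removing the sure zeros should leave the same random tree, and hence the same threshold (1), but this needs a different coupling.
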